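# An Elementary Proof of the Convergence Rate for Neural Optimal Transport Maps between General Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) maps are often estimated by minimizing a semi-dual objective over neural networks. Li, Ding, Xue and Li obtained the rate $n^{-\alpha/(d+2\alpha)}$, up to logarithms, for a sieved estimator based on tanh networks. Their result allows unbounded distributions and needs neither strong convexity nor a Poincaré inequality. We give a short proof of this rate whose only external input, beyond calculus, is Hoeffding's maximal inequality. One pointwise estimate yields the oracle inequality, rounding to a lattice controls the statistical error, and two identities for tanh produce the approximating network. We make explicit in the definition of the network class the derivative envelope on which their stability inequality depends. An example shows that, if the envelope is dropped and the weight bound has its stated order, the risk can diverge.

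## 1 Introduction

Optimal transport carries a distribution $\mu$ on $\mathbb R^d$ to a distribution $\nu$ at minimal cost. For the quadratic cost, the optimal map is the gradient of a convex potential $\varphi_0$ [3]. Dual-type estimators fit a potential to samples from $\mu$ and $\nu$ and then differentiate it.

Hütter and Rigollet [12] found the minimax rate for smooth, strongly convex potentials on bounded domains. Gunsilius [10] and Divol, Niles-Weed and Pooladian [7] developed analyses based on Poincaré inequalities. Ding, Li and Xue [6] removed strong convexity by restricting the convex conjugate to a ball. Using this sieve, Li, Ding, Xue and Li [15, Theorem 3.7] obtained

$$\mathbb E\|\nabla\tilde\varphi_n-\nabla\varphi_0\|_{L^2(\mu)}^2\lesssim_{\log n}n^{-\frac{\alpha}{d+2\alpha}}\tag{1}$$

for a tanh network estimator, when $\mu$ is sub-Weibull and $\varphi_0$ has smoothness $\alpha\ge2$.

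The route to (1) in [15] passes through a truncated excess risk, a general empirical process theorem, and the approximation theory of De Ryck, Lanthaler and Mishra [5]. That theory in turn emulates odd, even and multivariate monomials and analyzes an approximate partition of unity. This raises a question:

*Can (1), including the network approximation behind it, be proved directly in a few pages?*

We show that it can. Table 1 compares our argument with that of [15], the only earlier one known to us. The comparison is based on the main text of [15], as we did not have access to its appendices.

**Table 1: Ingredients of the two arguments.**

| | Tails | Statistical error | Approximation error |
|---|---|---|---|
| [15] | Truncated risk, two radii, a sieve bias for each sample | General theorem under an entropy condition | Quoted from [5] |
| Here | One radius, one deterministic integral | Rounding and Hoeffding's inequality | Proved from two identities |

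Our contributions are as follows.

1. **An oracle inequality without truncated risks.** Proposition 3.3 is the integral of one inequality that holds at every point of $\mathbb R^d$.
2. **A statistical bound without entropy integrals.** Proposition 3.4 treats potentials and their conjugates alike, directly on unbounded supports.
3. **A short network construction.** Proposition 3.5 approximates a Hölder function at resolution $1/N$, with bounded Hessian and width $O(N^{\lceil d/2\rceil})$. This width is small enough to count all parameters of the fully connected class.

**Scope.** Theorem 3.6 gives (1) for every $d$ and every $\alpha\ge2$, within the depth, width, weight and radius specifications of [15]. One point of interpretation must be stated. The stability constant in [15] is the Hessian envelope from Assumption 3.1 there, so that inequality yields (1) only if the envelope is polylogarithmic in $n$. The displayed definition of the network class in [15] bounds only the weights, which does not give such an envelope. We therefore impose the envelope on the class. Section 4 shows that without it, and with the weight bound at its displayed order, (1) is false. We do not decide whether an unrestricted class with other parameters satisfies (1).

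**Notations and Terminologies.** We write $|x|$ for the Euclidean norm, $\langle x\rangle=1+|x|$, and $B_r=\{x:|x|\le r\}$. The derivative of order $r$ is $D^rf$, measured in operator norm, and
$$\|f\|_{C^2}=\max_{0\le r\le2}\ \sup_{x\in\mathbb R^d}|D^rf(x)|.$$
Throughout, $\alpha\ge 2$ and $s$ is the largest integer strictly below $\alpha$. The norm $\|f\|_{C^\alpha(B)}$ is the maximum of the sup norms on $B$ of the derivatives of order at most $s$ and the $(\alpha-s)$-Hölder constant of $D^sf$ on $B$. We write $\mu f=\int f\,d\mu$. The symbol $\lesssim$ hides a constant, and $\lesssim_{\log n}$ also hides a power of $\log n$. A measure $\mu$ is $(\lambda,K)$-sub-Weibull if $\mu(|x|\ge t)\lesssim e^{-(t/K)^\lambda}$ for all $t>0$.

## 2 Background on Optimal Transport

Let $\mu$ and $\nu$ have finite second moments. Suppose that $\nu=T_\#\mu$, where $T=\nabla\varphi_0$ and $\varphi_0$ is convex and differentiable. Let $\mu_n$ and $\nu_n$ be the empirical measures of $n$ i.i.d. draws from each distribution.

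The sieved conjugate [6] with radius $R\ge1$ is
$$\varphi_R^*(y)=\sup_{z\in B_R}\{z\cdot y-\varphi(z)\}.$$
Directly from the definition,

$$\varphi_R^*\text{ is }R\text{-Lipschitz},\qquad|\varphi_R^*(y)-\bar\varphi_R^*(y)|\le\|\varphi-\bar\varphi\|_{L^\infty(B_R)}.\tag{2}$$

Put $S(\varphi)=\mu\varphi+\nu\varphi_R^*$ and $S_n(\varphi)=\mu_n\varphi+\nu_n\varphi_R^*$. A *sieved estimator* over a class $\mathcal F$ is any measurable choice of
$$\tilde\varphi_n\in\arg\min_{\varphi\in\mathcal F}S_n(\varphi).$$

We work with the pointwise loss
$$\ell_\varphi(x)=\varphi(x)+\varphi_R^*(T(x)).$$
Since $\nu=T_\#\mu$ and $\varphi_0$ is convex,

$$S(\varphi)=\mu\ell_\varphi,\qquad\ell_{\varphi_0}(x)=x\cdot T(x)\quad\text{for }x\in B_R.\tag{3}$$

## 3 Main Results

Sections 3.1 and 3.2 reduce the estimation error to three terms. Section 3.3 treats the statistical term. Section 3.4 treats approximation and states the theorem. All proofs are in the appendices.

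### 3.1 A Pointwise Stability Inequality

**Assumption 3.1 (Envelope).** *The class $\mathcal F$ consists of $C^2$ functions with $\|\varphi\|_{C^2}\le U$, and $|T|\le U$ on $B_R$.*

In the notation of [15, Assumptions 3.1 and 3.2], this corresponds to $U_2\equiv U$, $u=U+|T|$ and $\Phi=U+|\varphi_0|$.

**Proposition 3.2 (Stability).** *Under Assumption 3.1, for all $\varphi\in\mathcal F$ and $x\in B_{R-1}$,*
$$|\nabla\varphi(x)-T(x)|^2\le3U\big(\ell_\varphi(x)-\ell_{\varphi_0}(x)\big).$$

**Comparison with existing results.** This is the familiar lower bound on the Fenchel–Young gap of a smooth function. It underlies [12, Proposition 10], [7, Proposition 1] and [15, Proposition 3.3], and we claim no novelty for it. Keeping it in pointwise form shortens the next step.

### 3.2 An Oracle Inequality

**Proposition 3.3 (Oracle Inequality).** *Under Assumption 3.1, for every $\bar\varphi\in\mathcal F$,*
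$$\|\nabla\tilde\varphi_n-T\|_{L^2(\mu)}^2\le6U\sup_{\mathcal F}|S_n-S|+6U\|\bar\varphi-\varphi_0\|_{L^\infty(B_R)}+\int_{|x|>R-1}(14U^2+2|T|^2)\,d\mu.$$

The idea of measuring approximation in $L^\infty(B_R)$ is from [15]. Truncation is unnecessary here because the losses of two members of $\mathcal F$ differ by at most $4U$ everywhere, however large $T(x)$ is. Appendix A proves both propositions.

### 3.3 Statistical Error by Rounding

**Proposition 3.4 (Finite Lipschitz Classes).** *Let $P$ be a probability measure on $\mathbb R^d$ with $P\langle x\rangle^{d+3}<\infty$, and let $P_n$ be the empirical measure of $n$ i.i.d. draws from $P$. Let $\mathcal H$ be a set of at most $M$ functions, each $U$-Lipschitz. For every integer $N\ge1$,*
$$\mathbb E\max_{h\in\mathcal H}|(P_n-P)h|\lesssim\frac U{\sqrt n}\Big(N^{d/2}+\frac{\sqrt{\log(2M)}}N\Big),$$
*where the constant depends only on $d$ and $P\langle x\rangle^{d+3}$.*

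Thus a class with $\log M\lesssim N^{d+2}$ costs no more than a histogram of mesh $1/N$. The proof, in Appendix B, uses one level of Dudley's cell-counting argument [8] and a weighted Cauchy–Schwarz inequality, as in [11].

### 3.4 Estimation Error of the Neural Estimator

Let $\sigma=\tanh$, acting coordinatewise on vectors. As in [15], $\mathcal F(L,W,\kappa)$ is the set of functions
$$\mathcal L_L\circ\sigma\circ\mathcal L_{L-1}\circ\cdots\circ\sigma\circ\mathcal L_1:\mathbb R^d\to\mathbb R,$$
where the $\mathcal L_k$ are affine, all widths are at most $W$, and all weights and biases lie in $[-\kappa,\kappa]$.

**Proposition 3.5 (Approximation).** *There is an integer $c=c(d,\alpha)\ge d$ with the following property. Let $f\in C^2(\mathbb R^d)$ be supported in $B_1$, with $\|f\|_{C^\alpha(\mathbb R^d)}\le1$. For every integer $N\ge1$ there is*
$$F\in\mathcal F\big(4,\ cN^{\lceil d/2\rceil},\ cN^{(d+\alpha)(d+s)/2}\big)$$
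*such that $\|F-f\|_{L^\infty(\mathbb R^d)}\le cN^{-\alpha}$ and $\|F\|_{C^2}\le c$.*

**Proof ideas.** Differences of translates of tanh sum exactly to one. We use them to glue Taylor polynomials in the variables $\sigma(x_i)$. The result is a polynomial in the first-layer neurons. These are bounded, so every estimate holds on all of $\mathbb R^d$. Splitting the coordinates into two groups turns this polynomial into a bilinear form, which two layers of product gates evaluate. The details are in Appendix C.

**Comparison with existing results.** Gluing local Taylor polynomials is the standard scheme of [19, 9, 5]. The exact partition of unity comes from the theory of neural network operators [1, 4], and the product gate is due to Lin, Tegmark and Rolnick [16]. Width of order $N^{d/2}$, up to logarithms, is known to suffice in related settings [14, 17, 18]. Our contribution is the short combination of these ideas. Unlike [5], we use three hidden layers rather than two and do not track constants.

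**Theorem 3.6 (OT Estimation via Tanh Networks).** *Let $\mu$ be $(\lambda,K)$-sub-Weibull. Let $\varphi_0\in C^2(\mathbb R^d)$ be convex and satisfy, for some $\alpha\ge2$ and $\Lambda,a\ge0$,*

$$\|\varphi_0\|_{C^\alpha(B_r)}\le\Lambda r^a\qquad\text{for all }r\ge1.\tag{4}$$

*Fix $C\ge K+1$. For $n\ge3$, set*
$$N=\lceil n^{\frac1{d+2\alpha}}\rceil,\qquad R=C(\log n)^{1/\lambda},\qquad W=cN^{\lceil d/2\rceil},\qquad\kappa=N^{\frac{d(d+(s+2)^2+4)+2}2}.$$
*For any $U\ge R^{\alpha+a+1}$, every sieved estimator with radius $R$ over*
$$\mathcal F=\{\varphi\in\mathcal F(4,W,\kappa):\|\varphi\|_{C^2}\le U\}$$
*satisfies*

$$\mathbb E\|\nabla\tilde\varphi_n-\nabla\varphi_0\|_{L^2(\mu)}^2\lesssim U^2\,n^{-\frac\alpha{d+2\alpha}},\tag{5}$$

*with a constant independent of $n$ and $U$. In particular, $U=R^{\alpha+a+1}$ gives (1).*

The proof is in Appendix D.

**Remark 3.7 (On the hypotheses).** We understand the condition $\varphi_0\in C^\alpha(\mathbb R^d)$ of [15] to mean that $D^s\varphi_0$ has a finite Hölder constant. Taylor's formula then gives (4) with $a=\alpha$. Condition (4) also allows that constant to grow polynomially. For $\alpha=2$, it follows from the $(\beta,b)$-smoothness condition $|D^2\varphi_0(x)|\le\beta\langle x\rangle^b$ alone.

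**Remark 3.8 (On the parameters).** We have $W=O(n^{d/(d+2\alpha)})$, and $\kappa$ has the order stated in [15]. The choice $C=4K+2$ meets the requirement on the radius there. A related derivative constraint appears in [13], where a different neural OT estimator is analyzed over Lipschitz-constrained networks.

## 4 An Example without the Envelope

In [15, Theorem 3.7], the constant $C$ in the radius depends only on $K$, $d$ and $\alpha$. For $d=1$, the displayed order of $\kappa$ exceeds $n$, because $(s+2)^2\ge4\alpha$. The next result therefore applies to those parameters.

**Proposition 4.1.** *Let $d=1$ and $C\ge1$. Let $L\ge2$ be bounded in $n$, let $W\ge1$, and let $\kappa\ge n$. Choose $\lambda\in(0,1]$ with $C^\lambda\le5/4$. Define $\mu$ by $\mu((t,\infty))=e^{-t^\lambda}$ for $t\ge0$, and let $\varphi_0=0$. Then every sieved estimator over the whole class $\mathcal F(L,W,\kappa)$, with $R=C(\log n)^{1/\lambda}$, satisfies*
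$$\mathbb E\|\nabla\tilde\varphi_n-\nabla\varphi_0\|_{L^2(\mu)}^2\to\infty.$$

The reason is that a single observation outside the sieve forces the minimizer to drop by an amount of order $\kappa$. Appendix E gives the proof.

Enlarging the sieve would not rescue an argument based only on the value of the objective. Take $\mu$ uniform on $[0,1]$, $\varphi_0=0$, any $R\ge1$, and $\varphi(x)=\kappa^{-1}\sigma(\kappa\sigma(\kappa x))$ with $\kappa\ge1$. Both $S(\varphi)$ and $S_n(\varphi)$ are within $2/\kappa$ of their minimum, zero. Yet $\varphi'\ge\kappa\sigma'(1)^2$ on $[0,\kappa^{-2}]$, so $\|\varphi'\|_{L^2(\mu)}^2\ge\sigma'(1)^4$.

## 5 Conclusion

For tanh networks with a polylogarithmic derivative envelope, the rate $n^{-\alpha/(d+2\alpha)}$ of [15] follows from a pointwise Fenchel–Young estimate, one rounding step and an explicit network with three hidden layers. The argument needs no truncated empirical processes, entropy integrals or external approximation theorem.

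## References

[1] G. A. Anastassiou. Multivariate hyperbolic tangent neural network approximation. *Computers & Mathematics with Applications*, 61, 2011.

[2] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics*, 44, 1991.

[4] D. Costarelli and R. Spigler. Multivariate neural network operators with sigmoidal activation functions. *Neural Networks*, 48, 2013.

[5] T. De Ryck, S. Lanthaler and S. Mishra. On the approximation of functions by tanh neural networks. *Neural Networks*, 143, 2021.

[6] Y. Ding, R. Li and L. Xue. Statistical convergence rates of optimal transport map estimation between general distributions. arXiv:2412.08064, 2024.

[7] V. Divol, J. Niles-Weed and A.-A. Pooladian. Optimal transport map estimation in general function spaces. *Annals of Statistics*, 53, 2025.

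[8] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 40, 1969.

[9] I. Gühring and M. Raslan. Approximation rates for neural networks with encodable weights in smoothness spaces. arXiv:2006.16822, 2020.

[10] F. F. Gunsilius. On the convergence rate of potentials of Brenier maps. *Econometric Theory*, 38, 2022.

[11] J. Horowitz and R. L. Karandikar. Mean rates of convergence of empirical measures in the Wasserstein metric. *Journal of Computational and Applied Mathematics*, 55, 1994.

[12] J.-C. Hütter and P. Rigollet. Minimax estimation of smooth optimal transport maps. *Annals of Statistics*, 49, 2021.

[13] K. Kim, I. Kong and Y. Kim. Deep barycentric regression for optimal transport map estimation and its statistical optimality. arXiv:2609.06598, 2026.

[14] S. Langer. Approximating smooth functions by deep neural networks with sigmoid activation function. arXiv:2010.04596, 2020.

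[15] S. Li, Y. Ding, L. Xue and R. Li. Stability and oracle inequalities for optimal transport maps between general distributions. *Advances in Neural Information Processing Systems*, 2025.

[16] H. W. Lin, M. Tegmark and D. Rolnick. Why does deep and cheap learning work so well? arXiv:1608.08225, 2016.

[17] J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. arXiv:2001.03040, 2020.

[18] Y. Yang and J. He. Deep neural networks with general activations: super-convergence in Sobolev norms. arXiv:2508.05141, 2025.

[19] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

## A Proofs of Propositions 3.2 and 3.3

*Proof of Proposition 3.2.* Put $v=T(x)-\nabla\varphi(x)$. Since $|v|\le2U$, the point $z=x+v/(2U)$ lies in $B_R$. By (3) and Taylor's formula,
$$\ell_\varphi(x)-\ell_{\varphi_0}(x)\ge(z-x)\cdot T(x)-\varphi(z)+\varphi(x)\ge\frac{|v|^2}{2U}-\frac{|v|^2}{8U}\ge\frac{|v|^2}{3U}.\qquad\square$$

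*Proof of Proposition 3.3.* Put $\delta=\|\bar\varphi-\varphi_0\|_{L^\infty(B_R)}$. We claim that, for every $\varphi\in\mathcal F$ and $x\in\mathbb R^d$,
$$|\nabla\varphi(x)-T(x)|^2\le3U\big(\ell_\varphi(x)-\ell_{\bar\varphi}(x)+2\delta\big)+\big(14U^2+2|T(x)|^2\big)\mathbb I_{\{|x|>R-1\}}.$$

For $|x|\le R-1$, this follows from Proposition 3.2, because (2) gives $\ell_{\bar\varphi}(x)\le\ell_{\varphi_0}(x)+2\delta$. For $|x|>R-1$, the left side is at most $2U^2+2|T(x)|^2$, and (2) gives $\ell_\varphi(x)-\ell_{\bar\varphi}(x)\ge-4U$.

Now take $\varphi=\tilde\varphi_n$ and integrate against $\mu$. Since $S_n(\tilde\varphi_n)\le S_n(\bar\varphi)$,
$$\mu(\ell_{\tilde\varphi_n}-\ell_{\bar\varphi})=S(\tilde\varphi_n)-S(\bar\varphi)\le2\sup_{\mathcal F}|S_n-S|.\qquad\square$$

## B Proof of Proposition 3.4

We use Hoeffding's maximal inequality [2, Chapter 2]: if $r_1,\dots,r_M$ are bounded in absolute value by $b$, then
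$$\mathbb E\max_i|(P_n-P)r_i|\le b\sqrt{2\log(2M)/n}.$$

Subtracting constants, assume that $h(0)=0$ for all $h\in\mathcal H$. Let $[x]$ be $x$ rounded down coordinatewise to the lattice $N^{-1}\mathbb Z^d$. The remainders $h(x)-h([x])$ are bounded by $U\sqrt d/N$. By Hoeffding's maximal inequality, they contribute the second term of the claimed bound.

For the rounded functions, let $\pi_z$ and $\hat\pi_z$ be the masses of the cell $\{x:[x]=z\}$ under $P$ and $P_n$. We have $|h(z)|\le U|z|$ and $\mathbb E|\hat\pi_z-\pi_z|\le\sqrt{\pi_z/n}$. By Cauchy–Schwarz,
$$\mathbb E\max_h\Big|\sum_zh(z)(\hat\pi_z-\pi_z)\Big|\le\frac U{\sqrt n}\sum_z|z|\sqrt{\pi_z}\le\frac U{\sqrt n}\Big(\sum_z\langle z\rangle^{d+3}\pi_z\Big)^{1/2}\Big(\sum_z\langle z\rangle^{-d-1}\Big)^{1/2}.$$
The two sums on the right are $\lesssim P\langle x\rangle^{d+3}$ and $\lesssim N^d$, respectively. $\square$

## C Proof of Proposition 3.5

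Constants in this appendix depend only on $d$ and $\alpha$. We use the scaled norm
$$\|u\|_N=\max_{0\le r\le2}N^{-r}\sup_{\mathbb R^d}|D^ru|,$$
for which Leibniz's rule gives $\|uv\|_N\lesssim\|u\|_N\|v\|_N$. Since $\alpha\ge2$, both conclusions follow once we find a network of the stated size with $\|F-f\|_N\lesssim N^{-\alpha}$.

**Step 1: A polynomial in tanh neurons.** Define
$$\psi(t)=\tfrac12\big(\sigma(t+1)-\sigma(t)\big),\qquad\psi_j(x)=\prod_{i=1}^d\psi(Nx_i-j_i)\quad(j\in\mathbb Z^d).$$
Telescoping and the exponential decay of $\sigma',\sigma'',\sigma'''$ give

$$\sum_j\psi_j=1,\qquad|D^r\psi_j(x)|\lesssim N^re^{-|Nx-j|}\quad(r\le2).\tag{6}$$

Write $f=g\circ\sigma$, where $g=f\circ\sigma^{-1}$ on $(-1,1)^d$ and $g=0$ elsewhere. The map $\sigma^{-1}$ is smooth near the compact set $\sigma(B_1)$, so $g\in C^2$ and $\|g\|_{C^\alpha(\mathbb R^d)}\lesssim1$.

Let $Q_j$ be the Taylor polynomial of $g$ of degree $s$ at $\sigma(j/N)$. Its coefficients are $O(1)$, and $Q_j=0$ when $|j|>N$. For $r\le2$, Taylor's theorem gives
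$$|D^r(g-Q_j)(z)|\lesssim|z-\sigma(j/N)|^{\alpha-r}.$$
When $r=\alpha=2$, this is just the bound on $D^2g$. Since $\sigma$ and its first two derivatives are bounded, the chain rule yields

$$|D^r(f-Q_j\circ\sigma)(x)|\lesssim|x-j/N|^{\alpha-r}\qquad(x\in\mathbb R^d,\ r\le2).\tag{7}$$

Put $f_N=\sum_j\psi_j\,(Q_j\circ\sigma)$. Then $f-f_N=\sum_j\psi_j\,(f-Q_j\circ\sigma)$. By (6), (7) and Leibniz's rule,

$$\|f-f_N\|_N\lesssim N^{-\alpha}\sup_x\sum_j\langle Nx-j\rangle^\alpha e^{-|Nx-j|}\lesssim N^{-\alpha}.\tag{8}$$

**Step 2: A product gate.** Let $\epsilon=N^{-(d+\alpha)/2}$ and $m\in\{2,d+s\}$. Since $\sigma$ is not a polynomial, we can fix $\theta=\theta_m$ with $\sigma^{(m)}(\theta)\ne0$. For $t\in\mathbb R^m$, define
$$\Pi_m(t)=\frac1{(2\epsilon)^m\sigma^{(m)}(\theta)}\sum_{\omega\in\{\pm1\}^m}\omega_1\cdots\omega_m\,\sigma(\theta+\epsilon\,\omega\cdot t).$$
The fundamental theorem of calculus, applied in each $\omega_i$, gives the identity
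$$\Pi_m(t)=t_1\cdots t_m\,\rho(t),\qquad\rho(t)=\frac{\mathbb E\,\sigma^{(m)}(\theta+\epsilon\,\xi\cdot t)}{\sigma^{(m)}(\theta)},$$
where $\xi$ is uniform on $[-1,1]^m$.

We have $\rho(0)=1$, $\nabla\rho(0)=0$ and $|D^2\rho|\lesssim\epsilon^2$. Hence $\Pi_m(t)-t_1\cdots t_m$ and its first two derivatives are $O(\epsilon^2)$ on bounded sets. By the chain rule,

$$\|\Pi_m(u_1,\dots,u_m)-u_1\cdots u_m\|_N\lesssim\epsilon^2\qquad\text{whenever all }\|u_i\|_N\lesssim1.\tag{9}$$

**Step 3: The network.** The function $f_N$ is a linear combination, with $O(1)$ coefficients, of the products
$$\prod_{i=1}^d\psi(Nx_i-j_i)\,\sigma(x_i)^{k_i},\qquad|j_i|\le N,\quad\sum_ik_i\le s.$$
Separate the first $\lceil d/2\rceil$ coordinates from the rest. This gives
$$f_N=\sum_{p\in I}u_pw_p,\qquad w_p=\sum_{q\in J}c_{pq}v_q,\qquad|c_{pq}|\lesssim1,$$
where $u_p$ and $v_q$ run through the analogous products over the two groups. For $d=1$, the only $v_q$ is the empty product $1$. We have
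$$|I|,|J|\lesssim N^{\lceil d/2\rceil},\qquad|I||J|\lesssim N^d.$$
Summing the exponential bound of (6) in the second group of coordinates shows that $\|w_p\|_N\lesssim1$.

After padding with ones, each $u_p$ and $v_q$ is a product of $d+s$ factors of the form $1$, $\sigma(x_i)$ or $\psi(Nx_i-j_i)$. Each factor has $\|\cdot\|_N\lesssim1$. Let $\hat u_p$ and $\hat v_q$ be the results of applying $\Pi_{d+s}$ to these factors, and set
$$\hat w_p=\sum_{q\in J}c_{pq}\hat v_q,\qquad F=\sum_{p\in I}\Pi_2(\hat u_p,\hat w_p).$$
By (9), $\|\hat u_p-u_p\|_N\lesssim\epsilon^2$ and $\|\hat w_p-w_p\|_N\lesssim|J|\epsilon^2\lesssim1$. Thus (9) applies to $\Pi_2(\hat u_p,\hat w_p)$ as well, and
$$\|F-f_N\|_N\lesssim|I||J|\epsilon^2\lesssim N^{-\alpha}.$$
Together with (8), this is the required accuracy.

The function $F$ is a network with the following layers.

| Layer | Contents | Width | Size of weights and biases |
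|---|---|---|---|
| 1 | $\sigma(x_i)$ and $\sigma(Nx_i-l)$ for integers $-N-1\le l\le N$ | $O(N)$ | $O(N)$ |
| 2 | Neurons of the gates $\hat u_p,\hat v_q$ | $O(N^{\lceil d/2\rceil})$ | $O(1)$ |
| 3 | Neurons of the gates $\Pi_2(\hat u_p,\hat w_p)$ | $O(N^{\lceil d/2\rceil})$ | $O(\epsilon^{1-d-s})$ |
| 4 | Output | $1$ | $O(\epsilon^{-2})$ |

All parameters are $O(\epsilon^{-(d+s)})=O(N^{(d+\alpha)(d+s)/2})$. $\square$

## D Proof of Theorem 3.6

By (4), $|T(x)|\lesssim\langle x\rangle^a$, so $\mu$ and $\nu$ have moments of all orders. Pad every network with zero weights so that its hidden layers have width exactly $W$. It then has at most $8W^2$ parameters. The parameter vectors representing $\mathcal F$ form a nonempty compact set on which $S_n$ is continuous, so minimizers exist.

The left side of (5) is always at most $2U^2+2\mu|T|^2\lesssim U^2$. We may therefore assume that $n$ exceeds a threshold independent of $U$. Then $|T|\le\Lambda R^a\le U$ on $B_R$, and Assumption 3.1 holds. We bound the three terms of Proposition 3.3.

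**Tail.** Since $R-1\ge K(\log n)^{1/\lambda}$, we have $\mu(|x|>R-1)\lesssim1/n$. By Cauchy–Schwarz, the tail integral is $\lesssim U^2/\sqrt n$.

**Approximation error.** Fix a smooth function $\chi$ that equals $1$ on $B_{1/2}$ and is supported in the interior of $B_1$. By (4), for a suitable $H\asymp R^{\alpha+a}$ with $H\ge1$, the function
$$f(x)=H^{-1}\chi(x)\varphi_0(2Rx)$$
satisfies the hypotheses of Proposition 3.5. Let $F$ be the resulting network, and put $\bar\varphi(x)=HF(x/(2R))$.

For large $n$ we have $cH\le\min\{N,U\}$. Moreover,
$$(d+\alpha)(d+s)\le(d+s+1)(d+s)\le d\big(d+(s+2)^2+4\big).$$
Hence the parameters of $\bar\varphi$ are bounded by $cHN^{(d+\alpha)(d+s)/2}\le\kappa$, and $\|\bar\varphi\|_{C^2}\le cH\le U$. So $\bar\varphi\in\mathcal F$ and
$$\|\bar\varphi-\varphi_0\|_{L^\infty(B_R)}\le UN^{-\alpha}.$$

**Statistical error.** Consider two networks whose parameters differ entrywise by at most $\eta$. Let $\Delta_k$ be the largest difference between the outputs of their $k$-th affine maps at the input $x$. Since $\sigma$ is $1$-Lipschitz and bounded by $1$,
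$$\Delta_1\le\eta W\langle x\rangle,\qquad\Delta_{k+1}\le W\kappa\Delta_k+(W+1)\eta.$$
Therefore $\Delta_4\le\eta(3W\kappa)^4\langle x\rangle$.

Take $\eta=n^{-1}(3W\kappa)^{-4}$ and divide the parameter cube into cells of side at most $\eta$. Select one member of $\mathcal F$ from each cell that contains one. This gives a set $\mathcal H\subset\mathcal F$ with
$$\log(2|\mathcal H|)\lesssim W^2\log n\lesssim N^{d+2},$$
such that each $\varphi\in\mathcal F$ satisfies $|\varphi(x)-h(x)|\le\langle x\rangle/n$ for some $h\in\mathcal H$ and all $x$. By (2), also $|\varphi_R^*-h_R^*|\le(R+1)/n$.

The functions $h$ and $h_R^*$ are all $U$-Lipschitz, since $R\le U$. Apply Proposition 3.4 to $\mathcal H$ under $\mu$ and to $\{h_R^*:h\in\mathcal H\}$ under $\nu$. We obtain
$$\mathbb E\sup_{\mathcal F}|S_n-S|\le\mathbb E\max_{\mathcal H}|S_n-S|+\frac{2\mu\langle x\rangle+2(R+1)}n\lesssim\frac{UN^{d/2}}{\sqrt n}.$$

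**Conclusion.** Proposition 3.3 and the choice of $N$ give
$$\mathbb E\|\nabla\tilde\varphi_n-T\|_{L^2(\mu)}^2\lesssim U^2\Big(\frac{N^{d/2}}{\sqrt n}+N^{-\alpha}+\frac1{\sqrt n}\Big)\lesssim U^2n^{-\frac\alpha{d+2\alpha}}.\qquad\square$$

## E Proof of Proposition 4.1

Let $X_1,\dots,X_n$ be the sample from $\mu$. Here $\nu=\delta_0$, so
$$S_n(\varphi)=\frac1n\sum_{i=1}^n\Big(\varphi(X_i)-\min_{B_R}\varphi\Big).$$

Put $\tau=C^\lambda\in[1,5/4]$, so that $\mu((R,\infty))=n^{-\tau}$. On $[R,R+3]$, the density $\lambda t^{\lambda-1}e^{-t^\lambda}$ of $\mu$ is at least
$$\zeta=\frac{\lambda e^{-3}n^{-\tau}}{R+3}.$$
Let $E$ be the event that one observation $X_*$ lies in $[R+2,R+3]$ and all the others lie in $B_R$. Then
$$\mathbb P(E)\ge n\zeta(1-n^{-\tau})^{n-1}\ge n\zeta/e.$$

Let $h$ be the $(L-1)$-fold iterate of $\sigma$, and put $\gamma=h(1)$. Since $L$ is bounded, $\gamma$ is bounded away from zero. For large $n$, the function
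$$\varphi_1(x)=-\kappa\,h\big(\sqrt n\,(x-R-1)\big)$$
belongs to $\mathcal F(L,W,\kappa)$. On $B_R$ it is nonnegative and varies by at most $2\kappa e^{-2\sqrt n}$. On $[R+2,\infty)$ it is at most $-\gamma\kappa$.

Observations in $B_R$ contribute nonnegative terms to $S_n$. Therefore, on $E$ and for large $n$,
$$\frac{\tilde\varphi_n(X_*)-\tilde\varphi_n(R)}n\le S_n(\tilde\varphi_n)\le S_n(\varphi_1)\le2\kappa e^{-2\sqrt n}-\frac{\gamma\kappa}n\le-\frac{\gamma\kappa}{2n}.$$
By Cauchy–Schwarz, $\int_R^{R+3}|\tilde\varphi_n'(t)|^2\,dt\ge\gamma^2\kappa^2/12$ on $E$. Hence
$$\mathbb E\|\tilde\varphi_n'\|_{L^2(\mu)}^2\gtrsim n\zeta^2\kappa^2\gtrsim\frac{n^{3-2\tau}}{R^2}\ge\frac{\sqrt n}{R^2}\longrightarrow\infty.\qquad\square$$
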